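\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\mE}{\mathcal{E}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\GV}{GV}
\DeclareMathOperator{\cp}{Cap}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{On the List-Decodability of Degenerate Stabilizer Codes over Chain Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Xing and Zhang proved that random symplectic self-orthogonal codes over a finite field are list-decodable up to the quantum Gilbert-Varshamov bound, and that no code does better when a list counts all words of the dual code. We study how far this extends to the ring $\Z_q$, $q=p^a$, and to linear codes over any finite commutative chain ring. Fix a prime $p$ and an error fraction $\delta\in(0,1/2)$. When all words are counted, the list-decoding capacity over $\Z_q$ equals that over $\F_p$. When lists are counted modulo the stabilizer, which is what quantum decoding requires, we show that the capacity is
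\[1-2\delta-\Theta\bigl(1/\sqrt{\log q}\bigr)\qquad\text{as }a\to\infty .\]
Thus, for large $a$, degeneracy strictly increases the capacity over $\Z_q$, and yet no stabilizer code over $\Z_q$ reaches the $q$-ary quantum Gilbert-Varshamov bound. Our upper and lower bounds on the gap to $1-2\delta$ differ by a factor that depends only on $\delta$ and tends to $1$ as $\delta\to0$. For large $a$, the codes we construct also have a better asymptotic trade-off between rate and minimum distance than all pure codes and all free codes over the same ring.
\end{abstract}

\section{Introduction}

A list decoder, in the sense of Elias and Wozencraft \cite{El,Wo}, returns all codewords close to the received word. For a quantum stabilizer code, given by a symplectic self-orthogonal code $C$, the decoder learns the coset of $C^\perp$ that contains the error, and it has to list the words of small weight in this coset.

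Such a list can be counted in two ways. One may count words, as Jin, Xing and Zhang do \cite{JXZ}; we call this \emph{strict} list decoding. But two errors that differ by a word of $C$ act in the same way on encoded states. So one may count cosets of $C$ instead \cite{LS,BGG}. The two counts differ only if $C$ has nonzero words of small weight, that is, only for degenerate codes. This paper shows that, for qudits with arithmetic modulo a high power of a prime, they lead to different capacities.

\subsection{The Gilbert-Varshamov and Singleton bounds}

Logarithms without a subscript are to base $2$. Let $H_Q(x)=x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x)$. The $q$-ary quantum Gilbert-Varshamov bound is the rate
\[\GV_q(\delta)=1-2H_{q^2}(\delta)=1-H_q(\delta)-\delta\log_q(q+1).\]
For large $q$ it is close to the quantum Singleton bound $1-2\delta$, since
\begin{equation}\label{eq:gv}
\GV_q(\delta)\ge 1-2\delta-H_2(\delta)/\log q .
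\end{equation}

\subsection{Status of list decoding stabilizer codes}

Guruswami, H{\aa}stad and Kopparty \cite{GHK}, improving on Zyablov and Pinsker \cite{ZP}, showed that random linear codes within $\ep$ of capacity have list size $O(1/\ep)$. Leung and Smith \cite{LS} showed that random qubit stabilizer codes approach the rate $\GV_2(\delta)$ with constant list size. Jin, Xing and Zhang \cite{JXZ} obtained rate $\GV_q(\delta)-\ep$ and list size $O(1/\ep)$ over every field $\F_q$. They also proved that $\GV_q(\delta)$ cannot be exceeded in the strict sense. Over large alphabets, Bergamaschi, Golowich and Gunn \cite{BGG} gave efficiently list-decodable codes close to the Singleton bound. Recently Jeronimo and Ma \cite{JM} proved a generalized Singleton bound for CSS codes over fields, with lists counted modulo the stabilizer.

In all these works the errors form a vector space. Stabilizer codes over rings have been studied through their minimum distance. Nadella and Klappenecker \cite{NK} showed that a \emph{free} code over a chain ring has distance at most that of its reduction to the residue field. Gluesing-Luerssen and Pllaha \cite{GP} continued this comparison over local Frobenius rings, again mainly for free codes. We know of no earlier asymptotic gain from non-free codes, and of no earlier list-decoding converse over $\Z_{p^a}$ that covers degenerate codes and distinguishes this ring from the field of the same size.

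Degeneracy is known to raise the achievable rate slightly for very noisy random errors \cite{DSS}. For worst-case errors, Zhang and Chen \cite{ZC} recently showed that it does not allow a code to violate the quantum Hamming bound.

\subsection{Motivation}

A qudit of dimension $q=p^a$ has two standard Pauli groups. One is built from $\F_q$. The other is generated by the cyclic shift and the clock operator, and is built from $\Z_q$. The second arises, for example, when a qudit is stored in an oscillator \cite{GKP}. Hence one would like to know whether the results of \cite{JXZ} hold for it.

There is an immediate obstacle. A code over $\Z_q$ must correct the errors whose entries are multiples of $q/p$, and on these errors it behaves like a code over $\F_p$. A degenerate code might escape this by placing the troublesome words in its stabilizer. The questions are whether this can be done at positive rate, and what it costs.

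\subsection{Our work and techniques}

Let $\La$ be a finite commutative chain ring with residue field $\F_\ell$ and $q=\ell^a$ elements, and let $\delta\in(0,1/2)$. All codes are $\La$-linear, which for $\La=\Z_{p^a}$ covers every stabilizer group. Capacities refer to subexponential list size.

First, we construct codes of every positive rate below
\begin{equation}\label{eq:rate}
\max_{1\le b\le (a+1)/2}\ \Bigl(1-\frac{2(b-1)}{a}\Bigr)\GV_{\ell^b}(\delta)
\end{equation}
that have distance greater than $\delta n$ and constant list size modulo the stabilizer at radius $\delta n$ (Main Theorem I). Here $b$ is an integer. The strict capacity is only $\max\{0,\GV_\ell(\delta)\}$, which corresponds to $b=1$. For example, over $\Z_8$ the strict capacity vanishes for $\delta\ge0.19$, while (\ref{eq:rate}) is positive up to $\delta=0.289$. Over $\Z_{32}$ we get positive rate and relative distance $0.34$, while pure or free codes of positive rate cannot exceed $1/3$.

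Second, we prove a converse for all codes over $\La$. Put
\begin{equation}\label{eq:Delta}
\Delta_\La(\delta)=\min_{b=1,2,\dots}\Bigl\{\frac{2(b-1)(1-2\delta)}{a}+\frac{H_2(\delta)}{b\log\ell}\Bigr\}.
\end{equation}
Whenever the capacity modulo the stabilizer is positive, its gap to $1-2\delta$ lies between $c_\delta\Delta_\La(\delta)$ and $\Delta_\La(\delta)$ (Main Theorem II). The constant $c_\delta>0$ does not depend on the ring, and it tends to $1$ as $\delta\to0$. In particular, for fixed $p$ and $\delta$, the least $q=p^a$ for which codes over $\Z_q$ come within a small $\ep$ of the Singleton bound is $2^{\Theta(1/\ep^2)}$. Over fields, $2^{O(1/\ep)}$ suffices by (\ref{eq:gv}). All our comparisons between degenerate and other codes are within one ring; we do not exceed $\GV_q(\delta)$.

The construction starts from a random free code $F$ and adds to the stabilizer all words of small order in $F^\perp$. Over $\Z_q$ this means that each logical qudit of $F$ carries a finite shift-resistant code of Gottesman, Kitaev and Preskill \cite{GKP}. The idea of giving up digits because errors of small order are hard to detect is also familiar from authentication modulo $2^k$ \cite{CDESX}. We bound the lists one digit at a time, adapting the method of \cite{GHK}.

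For the converse, we find a set of positions on which the stabilizer takes few values, and we count errors there whose syndromes lie in a small submodule. This replaces the information sets used to control degeneracy over fields in \cite{Cl,JM}.

\subsection{Organization}

Subsections II.A and II.B collect definitions. The construction and Main Theorem I are in Subsections II.C and II.D. We prove that theorem in Subsection II.E, and its two lemmas in Subsections II.F and II.G. Section III gives upper bounds, first for restricted classes of codes and then for all codes, and ends with the consequences stated above.

\section{List decoding of random codes over chain rings}

\subsection{Chain rings}

Throughout, $\La$ is a finite commutative ring whose ideals are
\[\La\supsetneq\pi\La\supsetneq\dots\supsetneq\pi^a\La=0 .\]
We write $\La/\pi\La=\F_\ell$, $q=|\La|=\ell^a$ and $\La_j=\La/\pi^j\La$. The main example is $\Z_{p^a}$, with $\pi=\ell=p$. Fields are the case $a=1$. The \emph{residue} $\bar x$ of a vector $x$ is its reduction modulo $\pi$. For a module $D$, put
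\[D[j]=\{x\in D:\pi^jx=0\}.\]

We use some standard consequences of the Smith normal form. After a change of basis, any submodule $D\subseteq\La^m$ is a product of $m$ ideals. Its dual has size $q^m/|D|$, and the dual of a free submodule is free. If $D$ is free of rank $r$, then $D[j]=\pi^{a-j}D$ has size $\ell^{jr}$. A submodule of a module with $t$ generators needs at most $t$ generators. Finally, every finite module $D$ is a direct sum of modules $\La_j$. Checking each summand gives
\begin{equation}\label{eq:mod}
|D[1]|\ge|D|^{1/a},\qquad |\pi^{a-b}D|\le|D|^{b/a}\quad(1\le b\le a).
\end{equation}

\subsection{Symplectic self-orthogonal codes}

Let $V=\La^{2n}$, with the symplectic product $\langle(u|v),(u'|v')\rangle=u\cdot v'-u'\cdot v$. We regard $x=(u|v)$ as a word with $n$ symbols $x_i=(u_i,v_i)\in\La^2$. Support and weight refer to these symbols.

A \emph{code} is a submodule $C\subseteq V$ with $C\subseteq C^\perp$. It defines a quantum code of dimension $q^n/|C|$ \cite[Theorems 3.12 and 3.14]{GP}, so its \emph{rate} is $R=1-\frac1n\log_q|C|$. If $R>0$, its \emph{distance} is the least weight in $C^\perp\setminus C$. It is \emph{pure} if $C$ has no nonzero word of weight less than the distance.

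\begin{defn}
A code $C$ is \emph{$(\delta,L)$-list-decodable} if, in every coset of $C^\perp$, the words of weight at most $\delta n$ lie in at most $L$ cosets of $C$. It is \emph{strictly} $(\delta,L)$-list-decodable if every coset of $C^\perp$ has at most $L$ such words.

The capacity $\cp_\La(\delta)$ is the supremum of the limiting rates of sequences of $(\delta,2^{o(n)})$-list-decodable codes with $n\to\infty$. The strict capacity is defined likewise, and is $0$ if there is no such sequence.
\end{defn}

Self-dual codes show that $\cp_\La(\delta)\ge0$.

For a set $X$ of positions and a submodule $D\subseteq V$, let $D_X$ consist of the words of $D$ supported in $X$. Put $N=C^\perp$. Then $N_X$ is the dual, inside $V_X$, of the projection of $C$ to $X$. That projection has size $|C|/|C_{X^c}|$. Hence
\begin{equation}\label{eq:short}
|N_X|=q^{2|X|}\,|C_{X^c}|/|C| .
\end{equation}

Fix $\delta\in(0,1/2)$. Let $B_j$ be the set of words of weight at most $\delta n$ in $\La_j^{2n}$, and put
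\[\rho_j=2H_{\ell^{2j}}(\delta)=1-\GV_{\ell^j}(\delta).\]
The usual estimate for Hamming balls reads $\ell^{j\rho_jn-o(n)}\le|B_j|\le\ell^{j\rho_jn}$. Moreover
\begin{equation}\label{eq:mono}
\rho_1>\rho_2>\rho_3>\cdots .
\end{equation}
Indeed, the derivative of $H_Q(\delta)$ in $Q\ge2$ has the sign of $\delta Q/(Q-1)-H_Q(\delta)$. This is negative, because $H_Q$ is strictly concave with $H_Q(0)=0$ and $H_Q(1-1/Q)=1$.

\subsection{Construction of random degenerate codes}

Let $r\le n$. Choose a uniform matrix $G\in\La^{r\times n}$ and, independently, a uniform symmetric matrix $S\in\La^{n\times n}$. Let $F$ be the row span of $(G\,|\,GS)$. Since $S$ is symmetric, $F\subseteq F^\perp$. For an integer $b$ with $1\le b\le(a+1)/2$, define
\begin{equation}\label{eq:code}
C=F+F^\perp[b-1].
\end{equation}
All words of $F^\perp[b-1]$ are multiples of $\pi^{a-b+1}$, and $2(a-b+1)\ge a$. So they are orthogonal to each other, and $C$ is a code.

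With probability at least $1-\ell^{r-n}$, the residue of $G$ has rank $r$. In that case $F$ and $F^\perp$ are free of ranks $r$ and $2n-r$. Since $F\cap F^\perp[b-1]=F[b-1]$, we get $|C|=\ell^{ar+2(b-1)(n-r)}$. Thus $C$ has rate
\begin{equation}\label{eq:Crate}
\Bigl(1-\frac{2(b-1)}a\Bigr)\Bigl(1-\frac rn\Bigr).
\end{equation}

For $1\le j\le a$, put
\[K_j=\{(u|v)\in\La_j^{2n}:\ (v-uS)G^T=0\text{ in }\La_j^r\}.\]
Multiplication by $\pi^{a-j}$ is a weight-preserving isomorphism from $\La_j^{2n}$ to $V[j]$. It maps $K_j$ onto $F^\perp[j]$.

\subsection{List decoding random degenerate codes}

\begin{thm}[Main Theorem I]\label{thm:I}
For every chain ring $\La$ and every $\delta\in(0,1/2)$ there is a constant $M$ with the following property. Let $1\le b\le(a+1)/2$ and $0<\ep<\GV_{\ell^b}(\delta)$, and take $r=\lceil(\rho_b+\ep)n\rceil$. Then, with probability $1-2^{-\Omega(n)}$, the code (\ref{eq:code}) has rate
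\[\Bigl(1-\frac{2(b-1)}a\Bigr)\bigl(\GV_{\ell^b}(\delta)-\ep\bigr)-O(1/n),\]
has distance greater than $\delta n$, and is $(\delta,M/\ep)$-list-decodable. If $b=1$, it is strictly $(\delta,M/\ep)$-list-decodable.
\end{thm}

The proof rests on two lemmas. The first says that the correlation between the two halves of $(G\,|\,GS)$ costs only a factor independent of $n$.

\begin{lemma}\label{lem:contain}
Let $t\le n$, and let $x_1,\dots,x_t\in\La_j^{2n}$ have linearly independent residues. Then
\[\Pr[x_1,\dots,x_t\in K_j]\le q^{2t^2}\ell^{-jrt}.\]
\end{lemma}

The second is a version of the main probabilistic result of \cite{GHK}. Here the vectors are drawn from a ball over the ring, while the span is formed over the residue field.

\begin{lemma}\label{lem:span}
There is a constant $M_1\ge1$, depending only on $\La$ and $\delta$, such that the following holds for $1\le j\le a$ and $t\ge1$. The number of tuples $(x_1,\dots,x_t)\in B_j^t$ with
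\[|{\rm span}(\bar x_1,\dots,\bar x_t)\cap B_1|>M_1t\]
is at most $2^{\ell^t}q^{-3n}\ell^{j\rho_jnt}$.
\end{lemma}

We postpone both proofs to Subsections II.F and II.G.

\subsection{Proof of Theorem \ref{thm:I}}

\begin{proof}
The rate is given by (\ref{eq:Crate}), since $n-r=\Omega(n)$. For $b\le j\le a$, put
\[\ep_j=\rho_b+\ep-\rho_j\ge\ep,\qquad t_j=\lceil2/\ep_j\rceil,\]
so that $r\ge(\rho_j+\ep_j)n$. Constants in $O(\cdot)$ below do not depend on $n$. We claim that, with probability $1-2^{-\Omega(n)}$, the following hold for every $j$ with $b\le j\le a$.
\begin{itemize}
\item[(a)] Every word of $K_j\cap B_j$ has residue zero.
\item[(b)] In each coset of $K_j$, the words of $B_j$ have at most $M_1t_j$ distinct residues.
\end{itemize}

By Lemma \ref{lem:contain}, (a) fails with probability at most $|B_j|q^2\ell^{-jr}\le q^2\ell^{-\ep n}$.

For (b), let $t\le t_j$, and let $x_1,\dots,x_t\in B_j$ have independent residues. Apply Lemma \ref{lem:contain} to the $t-1$ differences $x_i-x_1$ with $i\ge2$. The probability that the $x_i$ lie in one coset of $K_j$ is at most
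\begin{equation}\label{eq:coset}
O(1)\,\ell^{-jr(t-1)}\le O(1)\,\ell^{jn}\,\ell^{-j(\rho_j+\ep_j)nt}.
\end{equation}
Suppose that a coset violates (b), and consider the span of the residues in question. There are two cases.

(1) The span has dimension at least $t_j$. Then the coset contains $t_j$ words of $B_j$ with independent residues. By (\ref{eq:coset}) and the bound on $|B_j|$, this has probability at most $O(1)\ell^{jn-j\ep_jnt_j}\le O(1)\ell^{-jn}$.

(2) The span has dimension $t$ with $1\le t<t_j$. Choose $t$ of the words whose residues form a basis. They form a tuple counted in Lemma \ref{lem:span}. By (\ref{eq:coset}), this has probability at most $O(1)q^{-3n}\ell^{jn}\le O(1)q^{-2n}$.

This proves the claim. From now on assume (a) and (b).

\emph{Distance.} Let $c\in C^\perp\subseteq F^\perp$ be a nonzero word of weight at most $\delta n$. Let $j$ be least with $\pi^jc=0$. Then $c=\pi^{a-j}x$ with $x\in K_j\cap B_j$ and $\bar x\ne0$. By (a) we have $j\le b-1$, so $c\in F^\perp[b-1]\subseteq C$.

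\emph{List size.} Let $E$ be the set of words of weight at most $\delta n$ in one coset of $F^\perp$. We show that
\begin{equation}\label{eq:digit}
|\pi^{j-1}E|\le M_1t_j\,|\pi^jE|\qquad(b\le j\le a).
\end{equation}
Fix $e_0\in E$. Let $z$ agree with $e_0$ on $\supp(\pi^je_0)$ and vanish elsewhere, so that $\pi^jz=\pi^je_0$. Consider all $e\in E$ with $\pi^je=\pi^je_0$. For each of them $\supp(z)\subseteq\supp(e)$. Hence $e-z$ lies in $V[j]$ and has weight at most $\delta n$, and we can write $e-z=\pi^{a-j}x_e$ with $x_e\in B_j$. The words $x_e$ lie in one coset of $K_j$. Also
\[\pi^{j-1}e=\pi^{j-1}z+\pi^{a-1}x_e\]
is determined by the residue of $x_e$. So (b) gives (\ref{eq:digit}).

Since $|\pi^aE|\le1$, we obtain $|\pi^{b-1}E|\le\prod_{j=b}^aM_1t_j$. Here $t_b\le3/\ep$. For $j>b$, (\ref{eq:mono}) gives $t_j\le\lceil2/(\rho_{j-1}-\rho_j)\rceil$. Thus the product is at most $M/\ep$, with $M$ depending only on $\La$ and $\delta$.

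If $e,e'\in E$ and $\pi^{b-1}e=\pi^{b-1}e'$, then $e-e'\in F^\perp[b-1]\subseteq C$. So $E$ meets at most $M/\ep$ cosets of $C$, and for $b=1$ we have $|E|\le M/\ep$. Every coset of $C^\perp$ lies in a coset of $F^\perp$, so the theorem follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contain}}

\begin{proof}
We work over $\La_j$, where $G$ and $S$ are still uniform. The span $W$ of $x_1,\dots,x_t$ is free, of size $\ell^{jt}$. Define $\phi:W\to\La_j^n$ by $\phi(u|v)=v-uS$. Given $S$, each row of $G$ is orthogonal to $\phi(W)$ with probability $1/|\phi(W)|=|\ker\phi|/|W|$. So the probability in the lemma is at most
\begin{equation}\label{eq:sumU}
\ell^{-jrt}\sum_{U}|U|^r\,\Pr[U\subseteq\ker\phi],
\end{equation}
where $U$ runs over the submodules of $W$. Each has at most $t$ generators, so there are at most $|W|^t\le q^{t^2}$ of them.

Fix $U$ with $\Pr[U\subseteq\ker\phi]>0$. Then the projection $(u|v)\mapsto u$ is injective on $U$. Its image can be written as $U'A$, where $A$ is an invertible matrix and $U'$ is a submodule of size $|U|$ supported on the first $t$ coordinates. The event $U\subseteq\ker\phi$ prescribes the value of $u'(ASA^T)$ for every $u'\in U'$.

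The matrix $ASA^T$ is again uniform among symmetric matrices. So its upper right $t\times(n-t)$ block has independent uniform columns. Each column has the prescribed inner products with $U'$ with probability at most $1/|U|$. Therefore $\Pr[U\subseteq\ker\phi]\le|U|^{t-n}$. As $r\le n$, every term of the sum in (\ref{eq:sumU}) is at most $|U|^t\le q^{t^2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:span}}

We follow the increasing-chain argument of \cite{GHK}. Its combinatorial step is needed in the following form.

\begin{lemma}\label{lem:pair}
Let $\Omega\subseteq\F_\ell^t$ with $|\Omega|>9\ell^2t$. There are a vector $v\in\Omega$, a set $J$ of two coordinates and a subset $\Omega'\subseteq\Omega$ with $|\Omega'|\ge|\Omega|/(6\ell^2)$, such that the vectors of $\Omega'$ agree with each other on $J$ and differ from $v$ in both coordinates of $J$.
\end{lemma}

\begin{proof}
It suffices to find $v$ and $J$ such that at least a sixth of $\Omega$ differs from $v$ in both coordinates of $J$. One then keeps the most frequent pattern on $J$ among these vectors.

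Let $w_i$ be a most frequent symbol of $\Omega$ in coordinate $i$, and put $I(v)=\{i:v_i\ne w_i\}$. If $i\in I(v)$, then at least half of $\Omega$ differs from $v$ at $i$. Among three events of probability at least $1/2$, some two intersect with probability at least $1/6$. So we are done if $|I(v)|\ge3$ for some $v\in\Omega$.

Otherwise, call $i$ heavy if $i\in I(v)$ for at least a quarter of the vectors $v\in\Omega$. There are at most $8$ heavy coordinates. At most $\ell t$ vectors have $|I(v)|\le1$, and at most $8\ell^2t$ have $|I(v)|=2$ with a heavy coordinate in $I(v)$. Hence some $v\in\Omega$ has a set $J=I(v)$ of two coordinates, neither of them heavy. At least half of $\Omega$ agrees with $w$ on $J$, and so differs from $v$ in both coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:span}]
Put $Q=\ell^{2j}$. Let $X_1,\dots,X_t\in\La_j^{2n}$ have independent symbols, each uniform on $\La_j^2$ with probability $\delta Q/(Q-1)$ and zero otherwise. A symbol is then nonzero with probability $\delta$, and each word of $B_j$ has probability at least $\ell^{-j\rho_jn}$. For $v\in\F_\ell^t$, write $Z(v)=\sum_iv_i\bar X_i$. There are $2^{\ell^t}$ subsets of $\F_\ell^t$. So it suffices to show that, for each $\Omega\subseteq\F_\ell^t$ with $|\Omega|>M_1t$,
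\begin{equation}\label{eq:Omega}
\Pr[Z(v)\in B_1\text{ for all }v\in\Omega]\le q^{-3n}.
\end{equation}

Let $i\ne i'$, and let $\lambda,\lambda'\in\F_\ell$ be nonzero. Each symbol of $\lambda\bar X_i+\lambda'\bar X_{i'}$ is uniform on $\F_\ell^2$ with probability at least $2\delta-\delta^2\ge3\delta/2$. So it differs from any given symbol with probability at least $9\delta/8$. By Hoeffding's inequality, for every fixed $y\in\F_\ell^{2n}$,
\begin{equation}\label{eq:hoeff}
\Pr[\lambda\bar X_i+\lambda'\bar X_{i'}+y\in B_1]\le\exp(-\delta^2n/32).
\end{equation}

Choose an integer $d$ with $\exp(-d\delta^2/32)\le q^{-5}$, and put $M_1=9\ell^2(6\ell^2)^d$. Applying Lemma \ref{lem:pair} $d$ times gives nonempty sets $\Omega=\Omega_0\supseteq\dots\supseteq\Omega_d$, vectors $v_h\in\Omega_{h-1}$ and pairs $J_h$, for $1\le h\le d$. Pick $w\in\Omega_d$. Then $v_h-w$ is nonzero in both coordinates of $J_h$ and vanishes on $J_1,\dots,J_{h-1}$. In particular the pairs are disjoint.

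Fix $y\in\F_\ell^{2n}$. Reveal first the $X_i$ with $i$ in none of the pairs, and then those indexed by $J_d,J_{d-1},\dots,J_1$, in this order. Using (\ref{eq:hoeff}) at each step gives
\[\Pr[Z(v_h-w)+y\in B_1\text{ for }h=1,\dots,d]\le q^{-5n}.\]
The event in (\ref{eq:Omega}) implies this event for $y=Z(w)$. A union bound over the $\ell^{2n}\le q^{2n}$ values of $y$ proves (\ref{eq:Omega}).
\end{proof}

\section{Upper bounds on list-decodability}

\subsection{Strict list decoding, free codes and pure codes}

We first record what can be achieved without the freedom used in (\ref{eq:code}). The arguments here are standard. The averaging in (i) is that of \cite{JXZ}, applied to $C^\perp[1]$, and the reduction of free codes is from \cite{NK}.

\begin{thm}\label{thm:restricted}
Let $\delta\in(0,1/2)$. Consider a sequence of codes over $\La$ with $n\to\infty$ and rates tending to $R>0$.
\begin{itemize}
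\item[(i)] If the codes are strictly $(\delta,2^{o(n)})$-list-decodable, then $R\le\GV_\ell(\delta)$. Hence the strict capacity is $\max\{0,\GV_\ell(\delta)\}$.
\item[(ii)] Suppose that the codes are free and $(\delta,2^{o(n)})$-list-decodable, or that they are free or pure with distance at least $\delta n$. Then $R\le1-2\delta/(1-\ell^{-2})$.
\item[(iii)] If $\ell=2$ and the codes are free or pure with distance at least $\delta n$, then $\delta\le1/3$.
\end{itemize}
\end{thm}

\begin{proof}
Let $N=C^\perp$, and identify $V[1]$ with $\F_\ell^{2n}$. By (\ref{eq:mod}), $|N[1]|\ge\ell^{(1+R-o(1))n}$. So some coset of $N[1]$ in $V[1]$ contains at least
\[|B_1|\,|N[1]|\,\ell^{-2n}\ge\ell^{(R-\GV_\ell(\delta)-o(1))n}\]
words of $B_1$. Together with Theorem \ref{thm:I} for $b=1$, this proves (i).

Suppose that $C$ is pure. Then $N[1]$ is a classical code over an alphabet of size $\ell^2$, with rate at least $(1+R)/2-o(1)$ and distance at least $\delta n$. The asymptotic Plotkin bound \cite{vL} says that $(1+R)/2\le1-\delta/(1-\ell^{-2})$, which is (ii). If $\ell=2$ and $\delta\ge1/3$, the Elias bound \cite{vL} says that $(1+R)/2\le1-H_4((3-\sqrt5)/4)$. This is impossible, as $(3-\sqrt5)/4>0.19$ and $H_4(0.19)>1/2$.

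Suppose that $C$ is free. Then $C[1]$ and $N[1]$ are identified with the residue code $\bar C$ and its dual, and $N[1]\cap C=C[1]$. So $\bar C$ is a code over $\F_\ell$ with the same rate, no smaller distance and no larger list size. We may therefore assume that $\La=\F_\ell$. Now (iii) follows from Rains' theorem \cite{Ra} that a qubit code of dimension greater than one corrects at most $\lfloor(n+1)/6\rfloor$ errors.

If (ii) fails, choose $\mu$ with $(1-R)/2<\mu<1/2$ and $(1-\ell^{-2})\mu<\delta$. Among the sets $X$ of size $\lfloor\mu n\rfloor$, take one that minimizes $|C_X|$. Then $|C_{X^c}|\ge|C_X|$, and (\ref{eq:short}) gives $|N_X/C_X|\ge\ell^{2|X|}/|C|=2^{\Omega(n)}$. A uniform word of $N_X$ has mean weight at most $(1-\ell^{-2})\mu n$. By Markov's inequality, a constant fraction of $N_X$ has weight less than $\delta n$. These words meet $2^{\Omega(n)}$ cosets of $C$, contrary to either hypothesis.
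\end{proof}

\subsection{Upper bound for arbitrary self-orthogonal codes}

Recall $\Delta_\La(\delta)$ from (\ref{eq:Delta}), and define
\[c_\delta=\sup_{\delta<\gamma\le1/2}\ \frac{1-\delta-\gamma}{1-2\delta+\gamma}\cdot\frac{\delta}{H_2(\delta)}\log\frac{\gamma+\delta}{2\delta}.\]
This constant is positive for every $\delta\in(0,1/2)$. It is at most $1$, and the choice $\gamma=1/\log(1/\delta)$ shows that $c_\delta\to1$ as $\delta\to0$.

\begin{thm}[Main Theorem II]\label{thm:II}
For every chain ring $\La$ and every $\delta\in(0,1/2)$,
\[1-2\delta-\Delta_\La(\delta)\ \le\ \cp_\La(\delta)\ \le\ \max\{0,\ 1-2\delta-c_\delta\Delta_\La(\delta)\}.\]
\end{thm}

We prepare the proof with two lemmas, both valid at finite length. Let $C$ be any $(\delta,L)$-list-decodable code, and let $N=C^\perp$. In this subsection $t=\lfloor\delta n\rfloor\ge1$, and $k$ is an integer with $t<k\le n/2$. Put
\[\alpha(X)=\log|C_X|,\qquad\sigma=\log|C|-2t\log q+\log L .\]
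Thus $\sigma$ measures the gap to the Singleton bound. Let $s:V\to V/N$ be the syndrome map, and let $\pr_i$ be the projection to position $i$. Define
\[\beta=\min_{|Y|=k}\ \max_{i\in Y}\ \log|\pr_i(C_Y)| .\]
Fix a set $Y$ that attains the minimum, and put $P_i=\pr_i(C_Y)$ for $i\in Y$. Finally, put
\[\kappa=\sigma-(n-2k-t)\beta .\]

The first lemma says that a large $\beta$ uses up the gap $\sigma$. What remains limits how many more syndromes come from $Y$ than from $t$ of its positions.

\begin{lemma}\label{lem:peel}
We have $(n-t-k)\beta\le\sigma$. Moreover, $|s(V_Y)/s(V_T)|\le2^\kappa$ for every $T\subseteq Y$ with $|T|=t$.
\end{lemma}

\begin{proof}
If $|T|=t$, all words of $N_T$ have weight at most $\delta n$, so $|N_T|\le L|C_T|$. By (\ref{eq:short}),
\begin{equation}\label{eq:erase}
\alpha(T^c)\le\alpha(T)+\sigma\qquad(|T|=t).
\end{equation}

Let $|X|\ge k$. Applying the definition of $\beta$ to a $k$-subset of $X$, we find $i\in X$ with $\log|\pr_i(C_X)|\ge\beta$. The kernel of $\pr_i$ on $C_X$ is $C_{X\setminus\{i\}}$, so deleting $i$ lowers $\alpha$ by at least $\beta$. Repeating this gives a $k$-subset $X'\subseteq X$ with
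\begin{equation}\label{eq:peel}
\alpha(X)\ge(|X|-k)\beta+\alpha(X').
\end{equation}

Let $T_0$ minimize $\alpha$ among all sets of size $t$, and take $X=T_0^c$. Since $X'$ contains a set of size $t$, we have $\alpha(X')\ge\alpha(T_0)$. So (\ref{eq:erase}) and (\ref{eq:peel}) give $(n-t-k)\beta\le\sigma$.

Taking $X=Y^c$ in (\ref{eq:peel}) gives $\alpha(Y^c)\ge(n-2k)\beta$. If $T\subseteq Y$ and $|T|=t$, then $C_T$ embeds in $\prod_{i\in T}P_i$, so $\alpha(T)\le t\beta$. By (\ref{eq:short}), $|s(V_X)|=|C|/|C_{X^c}|$ for every $X$. Therefore
\[\log|s(V_Y)/s(V_T)|=\alpha(T^c)-\alpha(Y^c)\le\sigma+t\beta-(n-2k)\beta=\kappa.\qedhere\]
\end{proof}

The second lemma says that, if $\beta$ is small, the stabilizer cannot hide the positions of errors of small order.

\begin{lemma}\label{lem:count}
Let $b$ be an integer with $1\le b\le a$ and $\beta<2b\log\ell$. Then
\[\log L\ge t\log\frac{k+t}{2t}-\frac ba\,\kappa .\]
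\end{lemma}

\begin{proof}
Put $\Gamma=s(V_Y[b])=\pi^{a-b}s(V_Y)$. For a $t$-subset $T\subseteq Y$, let
\[E_T=\{e\in V_T:s(e)\in\Gamma\},\]
and let $\mE_T$ be the image of $E_T$ in $V/C$. Then $s(E_T)=\Gamma\cap s(V_T)$. Its index in $\Gamma$ is the size of $\pi^{a-b}\bigl(s(V_Y)/s(V_T)\bigr)$. By (\ref{eq:mod}) and Lemma \ref{lem:peel}, this index is at most $2^{b\kappa/a}$. Since $s$ vanishes on $C$,
\begin{equation}\label{eq:ET}
|\mE_T|\ge|s(E_T)|\ge2^{-b\kappa/a}|\Gamma| .
\end{equation}
Let $\mE$ be the union of the sets $\mE_T$. Each member has a representative of weight at most $t$ with syndrome in $\Gamma$. So list-decodability gives
\begin{equation}\label{eq:upper}
|\mE|\le L|\Gamma| .
\end{equation}

It remains to show that the sets $\mE_T$ do not overlap too much. For $e\in V_Y$, put
\[J(e)=\{i\in Y:e_i\notin P_i\}.\]
Adding a word of $C_Y$ to $e$ does not change $J(e)$. So $J(\xi)$ is well defined for $\xi\in\mE$, using any representative in $V_Y$. If $\xi\in\mE_T$, then $J(\xi)\subseteq T$. Hence, for a uniform $t$-subset $T$ of $Y$,
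\[\Pr_T[\xi\in\mE_T]\le(t/k)^{|J(\xi)|}.\]
It follows that
\begin{equation}\label{eq:weight}
|\mE|\ge\sum_{\xi\in\mE}\Pr_T[\xi\in\mE_T]\,(k/t)^{|J(\xi)|}
=\E_T\Bigl[\,|\mE_T|\ \E_{e\in E_T}(k/t)^{|J(e)|}\Bigr],
\end{equation}
where $e$ is uniform in $E_T$, so that its image is uniform in $\mE_T$.

The module $E_T$ contains $V_T[b]$. Condition on the coset of $V_T[b]$ that contains $e$. The symbols $e_i$, $i\in T$, are then independent, and each is uniform on a coset of $\La^2[b]$. We have $|P_i|\le2^\beta<\ell^{2b}=|\La^2[b]|$, so $P_i\cap\La^2[b]$ is a proper subgroup of $\La^2[b]$. Thus $e_i\notin P_i$ with probability at least $1/2$. As $k>t$, we get
\[\E_{e\in E_T}(k/t)^{|J(e)|}\ge\Bigl(\frac{1+k/t}2\Bigr)^t .\]
Combining this with (\ref{eq:ET}), (\ref{eq:upper}) and (\ref{eq:weight}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:II}]
\emph{Lower bound.} Let $b$ attain the minimum in (\ref{eq:Delta}). Put $x=2(b-1)/a$ and $y=H_2(\delta)/(b\log\ell)$, so that
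\[1-2\delta-\Delta_\La(\delta)=(1-x)(1-2\delta)-y .\]
We may assume that this number is positive. Then $x<1$, so $b\le(a+1)/2$. By (\ref{eq:gv}),
\[(1-x)\GV_{\ell^b}(\delta)\ge(1-x)(1-2\delta-y)\ge(1-x)(1-2\delta)-y .\]
Now apply Theorem \ref{thm:I} and let $\ep\to0$.

\emph{Upper bound.} Take a sequence of $(\delta,2^{o(n)})$-list-decodable codes with rates tending to $R>0$. Fix $\gamma\in(\delta,1/2]$, and put $k=\lfloor\gamma n\rfloor$. We have
\[\sigma/(n\log q)\to1-2\delta-R .\]
So $\sigma<(n-2t)\log q$ for large $n$. Since $n-t-k\ge(n-2t)/2$, Lemma \ref{lem:peel} gives $\beta<2a\log\ell$. Hence there is an integer $b$ with $1\le b\le a$ and
\[2(b-1)\log\ell\le\beta<2b\log\ell .\]
By Lemmas \ref{lem:count} and \ref{lem:peel},
\begin{align*}
2(b-1)(n-2t)\log\ell+\frac ab\Bigl(t\log\frac{k+t}{2t}-\log L\Bigr)
&\le(n-2t)\beta+\kappa\\
&=\sigma+(2k-t)\beta\le\frac{n-2t+k}{n-t-k}\,\sigma .
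\end{align*}
Pass to a subsequence on which $b$ is constant, divide by $n\log q=na\log\ell$, and let $n\to\infty$. We obtain
\[\frac{2(b-1)(1-2\delta)}a+\frac{\delta}{b\log\ell}\log\frac{\gamma+\delta}{2\delta}
\le\frac{1-2\delta+\gamma}{1-\delta-\gamma}\,(1-2\delta-R).\]
The number $\theta=\frac{\delta}{H_2(\delta)}\log\frac{\gamma+\delta}{2\delta}$ lies in $(0,1]$, so the left side is at least $\theta\Delta_\La(\delta)$. Taking the supremum over $\gamma$ gives $1-2\delta-R\ge c_\delta\Delta_\La(\delta)$.
\end{proof}

\subsection{Comparison with the Gilbert-Varshamov bound}

\begin{cor}\label{cor:large}
Fix $\ell$ and $\delta\in(0,1/2)$. As $a\to\infty$,
\[(c_\delta-o(1))\sqrt{\frac{8(1-2\delta)H_2(\delta)}{\log q}}
\le1-2\delta-\cp_\La(\delta)
\le(1+o(1))\sqrt{\frac{8(1-2\delta)H_2(\delta)}{\log q}} .\]
For all large $a$ we therefore have
\[\max\{0,\GV_\ell(\delta)\}<\cp_\La(\delta)<\GV_q(\delta).\]
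For all large $a$ there are also codes over $\La$ of distance greater than $\delta n$ whose limiting rate exceeds that of every sequence of free or pure codes over $\La$ of distance at least $\delta n$.
\end{cor}

\begin{proof}
Over real $b$, the expression in (\ref{eq:Delta}) is least at $b=\sqrt{aH_2(\delta)/(2(1-2\delta)\log\ell)}$. This tends to infinity, so rounding gives $\Delta_\La(\delta)=(1+o(1))\sqrt{8(1-2\delta)H_2(\delta)/\log q}$. Theorem \ref{thm:II} gives the first claim, and (\ref{eq:gv}) then gives $\cp_\La(\delta)<\GV_q(\delta)$.

As in the proof of Theorem \ref{thm:II}, the rate (\ref{eq:rate}) is at least $1-2\delta-o(1)$. The other claims follow from Theorems \ref{thm:I} and \ref{thm:restricted}, because concavity of $H_{\ell^2}$ gives $\GV_\ell(\delta)\le1-2\delta/(1-\ell^{-2})<1-2\delta$.
\end{proof}

The gain from degeneracy appears already in small rings. Over $\Z_8$, the choice $b=2$ gives the rate $\frac13\GV_4(\delta)$. This is positive for $\delta\le0.289$, whereas $\GV_2(\delta)<0$ for $\delta\ge0.19$. Over $\Z_{32}$, the choice $b=3$ gives $\frac15\GV_8(0.34)>0.002$. So there are codes of rate at least $0.002$ and distance greater than $0.34n$. By Theorem \ref{thm:restricted}(iii), for large $n$ they can be neither pure nor free.

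On the other hand, the rate $\GV_q(\delta)$ obtained in \cite{JXZ} cannot be reached for all $\delta$ over any chain ring other than a field, even with degenerate codes.

\begin{cor}
There is an absolute constant $\delta_0>0$ such that $\cp_\La(\delta)<\GV_q(\delta)$ for every $\delta\in(0,\delta_0)$ and every chain ring $\La$ that is not a field.
\end{cor}

\begin{proof}
Choose $\delta_0$ so that $c_\delta>2/3$ and $\frac23(1-2\delta)\ge\frac34H_2(\delta)$ for $\delta<\delta_0$. Put $g=H_2(\delta)/\log q$. Since $a\ge2$, we have $g\le H_2(\delta)/2<1-2\delta$. If $b\le2a/3$, the second term in (\ref{eq:Delta}) is at least $3g/2$. If $b>2a/3$, then $b\ge2$ and $b-1>a/3$, so the first term is at least $\frac23(1-2\delta)\ge3g/2$. Thus $c_\delta\Delta_\La(\delta)>g$. The claim follows from Theorem \ref{thm:II} and (\ref{eq:gv}).
\end{proof}

Our two bounds on the gap agree only up to the factor $c_\delta$. We have not determined whether (\ref{eq:rate}), where it is positive, is the exact capacity for a fixed ring and a fixed $\delta$.

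\end{document}
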